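# TS Fuzzy Models Stabilized by Membership Derivative Feedback but by No Static Gain K(h): Examples with the Fewest States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks whether the controller of Mozelli and Campos, which feeds back the time-derivatives of the membership functions, can stabilize a Takagi-Sugeno (TS) model that no static linear law $u=K(h)x$ can stabilize. The memberships are treated as arbitrary signals with a rate bound. We construct a three-state, single-input model in which this controller achieves unit decay rate under arbitrarily fast variation. At a sufficiently large finite rate bound, every bounded Borel gain $K(h)$, however large, leaves an unbounded solution. A four-state model gives a separation at finite rate bounds with a constant input matrix. Both state dimensions are the smallest possible. At these rate bounds, no Lyapunov function $x'P(h)x$ certifies either example.

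## 1. Introduction

State feedback for the models of Takagi and Sugeno (1985) has developed by enlarging two classes. The controllers went from Parallel Distributed Compensation (PDC) (Wang et al., 1996) to non-PDC gains (Bernal et al., 2006). The certificates went from quadratic functions to Fuzzy Lyapunov Functions (FLFs), which exploit bounds on the rate of the membership vector $h$ (Tanaka et al., 2003).

Mozelli and Campos (2024) put this rate in the controller itself, through the law $u=[K(h)+L(\dot h)]x$. Their Linear Matrix Inequalities (LMIs) are feasible on a larger part of a benchmark than earlier PDC conditions. Such a comparison between sufficient conditions does not tell whether the new term can do something that a better gain $K(h)$ cannot.

Results on linear parameter-varying systems suggest that it cannot. When the certificate is $x'P(h)x$, eliminating the gain produces a state feedback independent of $\dot h$ (Wu et al., 1996). Dynamic controllers can avoid the derivative by filtering the parameters (Masubuchi and Kurata, 2009).

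The closest separations we know concern other resources. Nonlinear feedback can outperform linear feedback under unmeasured uncertainty (Blanchini and Megretski, 1999). Nonlinearity and memory are compared, for arbitrary switching, by Blanchini et al. (2007) and Alves Lima et al. (2026). Zeng et al. (2026) show that memory helps linear simultaneous stabilization in a way that common quadratic certificates miss. We know of no earlier example in which a rate-dependent static gain succeeds, at a finite rate bound, while all rate-independent ones fail.

In this paper we give such examples and determine their least dimension:

- With at most two states, or at most three states and a constant input matrix, the derivative term is never needed for stabilization (Theorem 3.1).
- With three states, the law of Mozelli and Campos can tolerate every rate, while all gains $K(h)$ fail at one finite rate bound (Theorem 3.3).
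- With four states, a separation at finite rate bounds holds even for a constant input matrix (Theorem 3.4).

The difficulty is that $K(h)$ is chosen after the rate bound, so it may act much faster than $h$ moves. To prevent this, we force an invariant set that admits no contractive projection along the input direction. The idea comes from the Blaschke-Kakutani characterization of ellipsoids, which also starts in dimension three (Kakutani, 1939).

As in the base conditions of Mozelli and Campos, stability is required for all membership signals within the rate bound. Their local problem, with a known function $h(x)$, is not addressed.

Section 2 fixes the setting and proves two lemmas. Section 3 contains the theorems and examples, and Section 4 concludes.

**Notation:** $M'$ is the transpose, $|\cdot|$ the Euclidean or induced norm, and $\operatorname{co}$ the convex hull. The norm with unit ball $X$ is $\|\cdot\|_X$. The unit simplex $\Delta\subset\mathbb R^r$ has vertices $e_1,\dots,e_r$. Throughout, $b=(0,0,1)'$, the $v_j$ are columns, and $p_j,k,\ell$ are rows.

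## 2. Preliminaries

Consider the model with $n$ states and $r$ rules

$$\dot x=A(h)x+B(h)u,\qquad [A(h)\ \ B(h)]=\sum_{i=1}^r h_i[A_i\ \ B_i].\tag{2.1}$$

For $0<\phi<\infty$, a signal $h(t)\in\Delta$ is *admissible* if it is locally absolutely continuous and, almost everywhere,

$$\dot h\in\mathcal D_\phi=\Big\{\nu:\ \sum_i\nu_i=0,\ |\nu_i|\le\phi\Big\}.$$

Moving at *full speed* means following a segment of $\Delta$ in the least admissible time, which is at most $1/\phi$.

A law *stabilizes* (2.1) if there are $C,\sigma>0$ such that $|x(t)|\le Ce^{-\sigma t}|x(0)|$ for all admissible signals. We compare the law of Mozelli and Campos,

$$u=\Big[\sum_i h_iK_i+\sum_i\dot h_iL_i\Big]x,\tag{2.2}$$

with *derivative-free gains* $u=K(h)x$, where $K$ is any bounded Borel function on $\Delta$.

Stability will be verified with polytopic norms. If $Z=\operatorname{co}\{\pm z^i\}$ has nonempty interior and $\dot z=R(t)z-d(t)z$ with $d$ scalar, then almost everywhere

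$$\frac{d}{dt}\|z\|_Z\le\Big(\max_i\|Rz^i\|_Z-d\Big)\|z\|_Z.\tag{2.3}$$

Instability will be derived from two lemmas. The first is the usual converse Lyapunov construction (compare Molchanov and Pyatnitskiy, 1989).

**Lemma 2.1.** *Fix $\lambda\in\mathbb R$ and a derivative-free gain. Suppose that $e^{-\lambda t}x(t)$ is bounded for every admissible signal and every solution. Then there are uniformly bounded unit balls $\mathcal S_h$, $h\in\Delta$, such that $x(0)\in\mathcal S_{h(0)}$ implies $e^{-\lambda t}x(t)\in\mathcal S_{h(t)}$.*

*Proof.* The transition matrices multiplied by $e^{-\lambda t}$ are uniformly bounded. Otherwise, since they are invertible, we could concatenate finite pieces of signals, joined at full speed, so that the norms of the partial products tend to infinity. Some column would then contradict the hypothesis. Let $\mathcal S_h$ be the unit ball of the norm $\sup e^{-\lambda t}|x(t)|$, the supremum being over $t\ge0$ and admissible signals starting at $h$. ∎

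Call $(v_j,p_j)_{j=1}^3$ a *rigid triple* in $\mathbb R^3$ if:

- $p_1,p_2,p_3$ are independent, $p_jv_j=1$, and $p_iv_j\ne0$ for all $i,j$;
- $v_1,v_2,b$ are independent, and $v_3$ is a combination of them with positive coefficients;
- $p_1b>0$, $p_2b>0$ and $p_3b<0$.

**Lemma 2.2.** *Let $X\ne\{0\}$ be a nonempty compact, convex, symmetric set with $v_jp_jX\subset X$, $j=1,2,3$, for a rigid triple. Then $X$ is the unit ball of a norm, and:*

*(i) if $\Phi X\subset X$, then $p_j\Phi v_j\le1$ and $\operatorname{tr}\Phi\le3$;*

*(ii) if $(I+bk)X\subset X$, then $k=0$;*

*(iii) if $\ell_N$ is a sequence of rows and every extreme point of $X$ is the limit of points $x_N$ with $\limsup\|(I+b\ell_N)x_N\|_X\le1$, then $\ell_N\to0$.*

*Proof.* Some $p_j$ does not vanish on $X$. Thus $X$ contains a nonzero multiple of $v_j$, and hence of each $v_i$. These vectors form a basis, so $X$ has interior.

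The eigenvalues of $\Phi$ and of $v_jp_j\Phi$ have modulus at most one, which gives (i).

For $\Phi=I+bk$, item (i) reads $kv_1\le0$, $kv_2\le0$, $kb\le0$ and $kv_3\ge0$. The expansion of $v_3$ forces all four numbers to vanish, which gives (ii).

In (iii), three independent extreme points show that $\ell_N$ is bounded. Every limit point satisfies the hypothesis of (ii). ∎

## 3. Main Results

We first identify cases where the derivative term can be removed. The examples then show that the dimension restrictions are sharp.

### 3.1. Removability Conditions

Case (a) below is the known elimination argument, included because it shows what FLFs can certify.

**Theorem 3.1.** *Let $0<\phi<\infty$, and suppose that $u=U(h,\dot h)x$, with $U$ continuous, stabilizes (2.1). Then a derivative-free gain, polynomial in $h$, stabilizes (2.1) in each of the following cases:*

*(a) there is a $C^1$ matrix $P(h)>0$ such that $x'P(h)x$ has negative closed-loop derivative for all $x\neq0$ and $(h,\dot h)\in\Delta\times\mathcal D_\phi$;*

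*(b) $n\le2$;*

*(c) $B$ is constant and $n-\operatorname{rank}B\le2$.*

*Proof.* Call $V(x,h)$ a *certificate* if it is $C^1$, strictly convex in $x$, satisfies $V(cx,h)=c^2V(x,h)$ for real $c$, and

$$V_xA(h)x+V_h\nu<0\quad\text{whenever } x\ne0,\ V_xB(h)=0,\ \nu\in\mathcal D_\phi.\tag{3.1}$$

Suppose that a continuous matrix $Q(h)$ satisfies

$$V_xB(h)Q(h)x\ge0,\quad\text{with equality only if }V_xB(h)=0.\tag{3.2}$$

By compactness of $\{|x|=1\}\times\Delta\times\mathcal D_\phi$, the gain $-\rho Q(h)$ makes $\dot V$ negative definite for large $\rho$. So does a sufficiently close polynomial approximation. In case (a), take $Q=B'P$.

For the other cases we first construct a certificate. Let $M(h,\nu)$ be the given closed-loop matrix and $\sigma$ its decay rate. Put $N(x,h)=\sup e^{\sigma t}|x(t)|$, over trajectories starting at $(x,h)$. This is a norm in $x$, uniformly equivalent to $|x|$, and it decays at rate $\sigma$. Moving between two memberships at full speed shows that it is locally Lipschitz in $(x,h)$. Define

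$$V(x,h)=\delta|x|^2+\mathbb E\,N\big(\Theta x,\tilde h\big)^2,\qquad\tilde h=(1-\delta)h+\delta\eta.$$

Here $\Theta$ and $\eta$ are independent with smooth densities, compactly supported within distance $\delta$ of $I$ and in the relative interior of $\Delta$, respectively. Then $V$ is strictly convex and homogeneous in $x$, smooth for $x\ne0$, and $C^1$ everywhere.

The velocity of $(\Theta x,\tilde h)$ is $(\Theta M(h,\nu)x,(1-\delta)\nu)$. It differs from an admissible closed-loop velocity at that point by $o(1)|x|$, uniformly as $\delta\to0$. Hence $\dot V\le-2\sigma V+o(1)|x|^2$, and (3.1) holds for small $\delta$.

*Case (b).* For $n=1$, $V$ is quadratic and (a) applies. For $n=2$, let $\beta$ be a column of $B(h)$, and let $q$ be the unique minimizer of $V(x,h)-\det[\beta\ \ x]$. It depends continuously on $h$.

If $\beta\ne0$, then $V_x(q,h)\beta=0$ and $\det[\beta\ \ q]=2V(q,h)>0$. Write $x=c_1q+c_2\beta$. By homogeneity and strict convexity, $V_x(x,h)\beta$ has the sign of $c_2$, which is also the sign of $\det[x\ \ q]$. Taking $x\mapsto\det[x\ \ q]$ as the corresponding row of $Q(h)$ gives (3.2).

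*Case (c).* Choose state and input coordinates in which

$$\dot y=A_{11}y+A_{12}w,\qquad \dot w=A_{21}y+A_{22}w+u,\qquad\dim y\le2.$$

Let $\bar V(y,h)=\min_wV(y,w,h)$. At the unique minimizer, $V_w=0$, $\bar V_y=V_y$ and $\bar V_h=V_h$. Thus $\bar V$ is a certificate for the pair $(A_{11},A_{12})$.

By the previous case, a polynomial law $w=\bar K(h)y$ gives $\dot{\bar V}\le-c|y|^2$ with $c>0$. Setting $\epsilon=w-\bar K(h)y$ and $u=-\rho\epsilon$, we obtain

$$\frac{d}{dt}\big(\bar V+|\epsilon|^2\big)\le-c|y|^2+C|y||\epsilon|+(C-2\rho)|\epsilon|^2.$$

This is negative definite for large $\rho$. ∎

**Remark 3.2.** Whenever the base LMIs of Mozelli and Campos are feasible, the gain $-\rho B(h)'P(h)$ also stabilizes for large $\rho$. For constant $B$, this is an ordinary PDC. In any dimension, the same compactness argument shows that the nonlinear law $u=-\rho B(h)'V_x'$ stabilizes. Hence the lower bounds below cannot be extended to laws that are nonlinear in the state.

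### 3.2. Varying Input Matrix

Let

$$v_1=(1,1,0)',\qquad v_2=(1,-1,0)',\qquad v_3=(3,0,1)',$$

$$p_1=(0,1,\tfrac14),\quad p_2=(0,-1,\tfrac14),\quad p_3=\tfrac1{35}(12,0,-1),\quad p_4=(1,0,-1).$$

The first three pairs form a rigid triple, with $v_3=\frac32(v_1+v_2)+b$. For $\Lambda>0$, define four rules by

$$A_j=\Lambda(v_jp_j-I)-13I,\quad B_j=0\quad(j=1,2,3),\qquad A_4=4v_3p_4-5I,\quad B_4=b.\tag{3.3}$$

**Theorem 3.3.** *For the model (3.3):*

*(a) The law (2.2) with $K_3=2\Lambda p_3$, $K_4=8p_4$, $L_4=(2\ln2)b'$ and all other gains zero gives $|x(t)|\le Ce^{-t}|x(0)|$, with $C$ independent of $\Lambda$ and $\phi$.*

*(b) For each $\lambda<1$ there is $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $\phi\ge\Lambda^2$, every derivative-free gain has an admissible signal and a solution for which $e^{-\lambda t}x(t)$ is unbounded. This remains true if $A_1,\dots,A_4,B_4$ are perturbed by at most $1/\Lambda$ in norm.*

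*Proof of (a).* Put $s=h_4$, $g=2^{s^2}$ and $G=\operatorname{diag}(1,1,g)$. Then $B(h)L(\dot h)=\dot GG^{-1}$, so the rate disappears in the coordinates $z=G^{-1}x$. With $\tilde v=v_3+2sb$,

$$\dot z=G^{-1}\big[\Lambda(h_1v_1p_1+h_2v_2p_2+h_3\tilde vp_3)+4s\tilde vp_4\big]Gz-\big[(\Lambda+13)(1-s)+5s\big]z.$$

Take $Z=\operatorname{co}\{\pm v_1,\pm v_2,\pm v_3,\pm(v_3+b)\}$. For $s\in[0,1]$,

$$g\le1+s^2\le1+2s\le2+s^2\le2g,$$

so $G^{-1}v_1$, $G^{-1}v_2$ and $G^{-1}\tilde v$ belong to $Z$. At the points generating $Z$, we have $|p_jGz|\le1$ for $j\le3$ and $|p_4Gz|\le3-g$.

Since $dg/ds\le4\ln2<3$, also $2-g\le3(1-s)$. The coefficient in (2.3) is therefore at most

$$-13(1-s)-s+4s(2-g)\le-1.$$

As $1\le g\le2$, this proves (a).

*Proof of (b).* Suppose that the claim fails along a sequence $\Lambda\to\infty$, with corresponding perturbations and gains. We may take $\phi=\Lambda^2$, and we pass to subsequences without renaming them. Scale the sets of Lemma 2.1 so that $\mathcal S_{e_1}$ has Euclidean radius one. By the Blaschke selection theorem, $\mathcal S_{e_1}\to X\ne\{0\}$ in the Hausdorff metric.

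For $j\le3$, go from $e_1$ to $e_j$ at full speed, wait for a time $\Lambda^{-1/2}$, and return. The input has no effect on this loop. The two journeys have transition matrices $I+O(1/\Lambda)$, and that of the wait tends to $v_jp_j$. Hence $v_jp_jX\subset X$, and Lemma 2.2 applies.

Let $M(s)$ be the closed-loop matrix at $(1-s)e_1+se_4$, minus $\lambda I$. Going to $s_\Lambda$, waiting for a time $t_\Lambda\geq 0$ and returning shows that

$$\frac1\phi\int_0^{s_\Lambda}|M(s)|\,ds\to0,\quad t_\Lambda M(s_\Lambda)\to E\qquad\Longrightarrow\qquad e^EX\subset X.\tag{3.4}$$

Such a limit cannot be $E=bk\ne0$. Indeed, $e^{bk}=I+cbk$ with $c=\int_0^1e^{tkb}dt>0$, contrary to Lemma 2.2(ii).

We claim that $\int_0^1|M|\le\Lambda^{3/2}$ for large $\Lambda$. Otherwise, choose $s^*$ with $\int_0^{s^*}|M|=\Lambda^{3/2}$, and then $s_\Lambda\le s^*$ with $|M(s_\Lambda)|\ge\Lambda^{3/2}$. Apart from the feedback term, $M$ is $O(\Lambda)$. So $t_\Lambda=1/|M(s_\Lambda)|$ produces a forbidden limit in (3.4).

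Thus (3.4) applies with $s_\Lambda=1$. The same normalization shows that $M(1)$ is bounded, so $M(1)\to E=A_4+bk-\lambda I$ for some $k$. Then $e^{tE}X\subset X$ for all $t\ge0$.

We finish by trace duality, as in the theory of minimal projections. The matrix

$$W=I+6v_1p_1+6v_2p_2+35v_3p_3$$

satisfies $Wb=0$, $\operatorname{tr}W=50$ and $p_4Wv_3=75$. Lemma 2.2(i) gives $\operatorname{tr}(We^{tE})\le50$, with equality at $t=0$. Differentiating there,

$$0\ge\operatorname{tr}(WE)=4\cdot75-50(5+\lambda)=50(1-\lambda).$$

This contradicts $\lambda<1$. ∎

#### 3.2.1. Example with Controllable Local Models

The separation does not require unactuated rules. Fix $\Lambda\ge\Lambda_0$ for $\lambda=0$, and let $\phi=4\Lambda^2$. Replace each rule $j\le3$ by the two rules $(A_j,\pm\eta c_j)$, where $c_1,c_2,c_3$ is the standard basis, and give both the gains of rule $j$. For small $\eta>0$, the norm used in (a) shows that (2.2) stabilizes this seven-rule model and all models near it.

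On the face spanned by the six new rules, the affine map $h\mapsto B(h)$ has rank three. For each $j$, it vanishes at relative interior points where $A(h)$ is arbitrarily close to $A_j$. These zeros persist under small perturbations.

Three such zeros and the remaining vertex span a four-rule submodel covered by (b). Its signals of rate $\Lambda^2$ have rate at most $4\Lambda^2$ in the full simplex. The separation therefore holds on a nonempty **open set** of seven-rule models, almost all of which have every pair $(A_i,B_i)$ controllable.

### 3.3. Constant Input Matrix

An integrator at the input makes $B$ constant. It also gives a derivative-free gain one state of memory, so a new model and a new argument are needed. We add a rule with reversed input sign, which allows the membership signal to erase that memory.

Let $\gamma=1/200$ and redefine

$$v_1=(\gamma,1,0)',\quad v_2=(-\gamma,1,0)',\quad v_3=(0,1+\gamma^2,\gamma)',\quad v_4=(1,0,0)',$$

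$$p_{1,2}=(\pm2\gamma,1-2\gamma^2,\gamma),\quad p_3=(0,1,-\gamma),\quad p_4=(1,0,0),\quad p_5=(4,0,-1).$$

The first three pairs form a rigid triple, with $0<p_iv_j\le1$ for $i,j\le3$ and $v_3=\frac{1+\gamma^2}{2}(v_1+v_2)+\gamma b$. Consider the seven-rule model with state $(x,w)\in\mathbb R^3\times\mathbb R$:

$$\dot x=F(h)x+s\,bw,\qquad\dot w=u,\qquad s=h_5+h_6-\tfrac15h_7,\tag{3.5}$$

where $F(h)=\sum_ih_iF_i$ and

$$F_j=13(v_jp_j-I)-\Lambda^{-1}I\quad(j=1,2,3),\qquad F_4=\Lambda(v_4p_4-I)-13I,$$

$$F_5=v_4p_5-2I,\qquad F_6=F_7=-13I.$$

Every rule has the input matrix $(0,0,0,1)'$.

**Theorem 3.4.** *For the model (3.5):*

*(a) For every $\Lambda\ge2$ and finite $\phi$, the law*

$$u=\rho(Ux-w),\qquad U=4\Lambda h_4p_4+4h_5p_5+8\dot s\,p_4,$$

*which has the form (2.2), stabilizes for all sufficiently large $\rho$.*

*(b) For all sufficiently large $\Lambda$ and all $\phi\ge\Lambda^2$, every derivative-free gain has an admissible signal with an unbounded solution.*

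*Proof of (a).* First consider $\dot x=(F+sbU)x$. Put $G=I+4s^2bp_4$ and $z=G^{-1}x$. The rate term equals $\dot GG^{-1}$ and cancels. The other feedback terms replace $v_4$ by $\tilde v=v_4+4sb$ in $F_4$ and $F_5$.

Take $Z=\operatorname{co}\{\pm v_1,\pm v_2,\pm v_3,\pm(v_4+b),\pm(v_4-b)\}$. Since $s\in[-\frac15,1]$, we have $|4s(1-s)|\le1$, and so $G^{-1}\tilde v\in Z$. Since $b\in Z$, we have $\|G^{-1}v_j\|_Z\le1+4\gamma s^2$ for $j\le3$. We now evaluate the coefficient in (2.3).

At $z=v_i$, $i\le3$, we have $|p_jGz|\le1+4\gamma^2s^2$ for $j\le3$, and $|p_4Gz|,|p_5Gz|\le1$. The coefficient is at most

$$(h_1+h_2+h_3)(65\gamma s^2-\Lambda^{-1})-(h_4+h_5+h_6+h_7)\le-\Lambda^{-1},$$

because $s^2\le h_5+h_6+h_7$ and $65\gamma<\frac12$.

At $z=v_4\pm b$, we have $|p_jGz|\le7\gamma$ for $j\le3$, $|p_4Gz|=1$, and

$$|p_5Gz|\le1+4(1-s^2)\le1+10(1-h_5).$$

The coefficient is at most $-12(1-h_5)-h_5+10(1-h_5)\le-1$. Thus $N(x,h)=\|G^{-1}x\|_Z$ decays at rate $1/\Lambda$.

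In the actual closed loop, set $\tilde x=x+sbw/\rho$. With constants independent of $\rho$,

$$\dot{\tilde x}=(F+sbU)\tilde x+O(|w|/\rho),\qquad\frac{d}{dt}|w|\le(C-\rho)|w|+C\rho|\tilde x|.$$

It follows that $N(\tilde x,h)+\rho^{-3/2}|w|$ decays at rate $1/(2\Lambda)$ for large $\rho$.

*Proof of (b).* Suppose that, along a sequence $\Lambda\to\infty$ with $\phi=\Lambda^2$, gains $u=k(h)x+\kappa(h)w$ keep all solutions bounded. We again pass to subsequences freely. Constants below do not depend on $\Lambda$.

Apply Lemma 2.1 with $\lambda=0$. Let $h^0=\frac16e_6+\frac56e_7$, where $s=0$. Let $X_\Lambda$ be the projection of $\mathcal S_{h^0}$ onto the $x$-space. Scale the sets so that $X_\Lambda$ has radius one, and assume $X_\Lambda\to X$.

On the segments from $h^0$ to $e_1,\dots,e_4$ we have $s=0$. Loops that wait for $\Lambda^{1/2}$ at $e_1,e_2,e_3$, or for $\Lambda^{-1/2}$ at $e_4$, give as before

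$$v_jp_jX\subset X,\qquad j=1,\dots,4.$$

Lemma 2.2 applies, and we write $\|\cdot\|=\|\cdot\|_X$.

From now on, $h$ stays on two *arms* issuing from $h^0$. One goes to $e_7$, and the other goes to $e_6$ and then to $e_5$. On each arm, $F$ is bounded, and $|s|$ is nondecreasing and vanishes only at $h^0$.

A frozen closed loop with bounded solutions has nonpositive trace. Hence $\mu(h)=40-\kappa(h)\ge1$ on the arms. For a constant $\Gamma$, to be chosen in Step 2, call $h$ *regular* if

$$|s|\,|k(h)|\le\Gamma\mu(h).$$

If $h(t)$ is regular and $s(t)\ne0$ for almost all $t$, variation of constants in $\dot w=kx+(40-\mu)w$ gives

$$|w(t)|\le e^{40(t-t_1)}\Big(|w(t_1)|+\Gamma\operatorname*{ess\,sup}_{[t_1,t]}\frac{|x|}{|s|}\Big),\qquad t\ge t_1.\tag{3.6}$$

*Step 1: regularity keeps $x$ close to $X$.* Suppose that all points of an arm before some $h^*$ are regular. Start in $\mathcal S_h$, with $h$ between $h^0$ and $h^*$, and return along the arm at full speed. This takes time at most $2/\phi$. As $|s|$ does not increase, (3.6) gives $|sw|\le C(|s(0)w(0)|+\Gamma\sup|x|)$. Hence, for large $\Lambda$,

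$$|x(t)-x(0)|\le\frac{C_\Gamma}{\phi}\big(|x(0)|+|s(0)w(0)|\big).\tag{3.7}$$

The final $x$ belongs to $X_\Lambda$. Therefore

$$\|x\|\le1+\delta(1+|sw|)\quad\text{on }\mathcal S_h,\tag{3.8}$$

where $\delta=\delta(\Gamma,\Lambda)\to0$ as $\Lambda\to\infty$. We take $\delta$ at least as large as $1/\phi$ and the Hausdorff distance from $X_\Lambda$ to $X$.

After doubling $\delta$, (3.8) also holds slightly beyond $h^*$. Indeed, for fixed $\Lambda$ the gains and the sets $\mathcal S_h$ are bounded, and the transition from $h$ to $h^*$ tends to $I$ as $h\to h^*$.

We claim that a trajectory starting in $\mathcal S_{h^0}$ satisfies

$$\|x(t)\|\le1+O(\sqrt\delta)\tag{3.9}$$

as long as $h(t)$ stays where (3.8) holds.

Let $p$ have dual norm at most one, with $|pb|\ge\sqrt\delta\,\|b\|$, and put $\zeta=px$. Eliminating $sw$ between (3.8) and $\dot\zeta=pFx+(pb)sw$ gives

$$\zeta\le\|x\|\le1+\delta'(1+|\dot\zeta|),\qquad\delta\le\delta'=O(\sqrt\delta).$$

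So $\zeta>1+2\delta'$ implies $|\dot\zeta|>1$. If $\dot\zeta>1$ at such a state, freezing $h$ would keep $\dot\zeta>1$ forever, by continuity. This contradicts boundedness. Hence $\zeta$ decreases whenever it exceeds $1+2\delta'$. Since it starts below that level, it never exceeds it.

Now fix $p^*$ of dual norm one with $p^*b=\|b\|$. For any $q$ of dual norm one, one of the rows $p=(1-\sqrt\delta)q\pm\sqrt\delta p^*$ is of the above type, and $qx\le px+2\sqrt\delta\|x\|$. This proves (3.9).

*Step 2: all points of the arms are regular.* Write $y=(x_1,x_2)$. There is $\eta\in(0,1)$ such that every unit row $\hat k$ has a point $x^0\in X$ for which no $\bar x$ satisfies

$$\|\bar x\|\le1+\eta,\qquad|\bar y-y^0|\le\eta,\qquad|\hat k\bar x|\le\eta.\tag{3.10}$$

Otherwise, compactness gives a unit $\hat k$ such that every line $x+\mathbb Rb$, $x\in X$, meets $X\cap\ker\hat k$. Then $\hat kb\ne0$, and $I-b\hat k/(\hat kb)$ preserves $X$, contrary to Lemma 2.2(ii).

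Suppose that an arm has an irregular point. Apply Step 1 at the infimum of such points. This gives an irregular $h$ such that (3.9) is valid all the way from $h^0$ to $h$.

Take $x^0$ for $\hat k=k(h)/|k(h)|$, and start in $\mathcal S_{h^0}$ with $x(0)=x^0+o(1)$. Move to $h$ at full speed and wait there for a fixed short time. Since $\dot y$ is bounded when $\|x\|\le2$, this time can be chosen independently of $\Gamma$ and $\Lambda$ so that $|y-y^0|\le\eta$ throughout, for large $\Lambda$.

Let $\psi$ be a translate of a fixed smooth probability density, supported inside the waiting interval, and put $\bar x=\int\psi x\,dt$. For large $\Lambda$, it satisfies the first two inequalities in (3.10). During the wait, $\omega=sw$ obeys

$$\omega=\dot x_3-b'Fx,\qquad\dot\omega=skx+\kappa\omega.$$

Two integrations by parts give $|sk\bar x|\le C(1+|\kappa|)\le C_0\mu$, with $C_0$ independent of $\Gamma$.

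Choose $\Gamma=C_0/\eta$. Irregularity then gives $|\hat k\bar x|<\eta$, a contradiction. Thus, for large $\Lambda$, both arms are regular and (3.6)–(3.9) hold on them.

*Step 3: the memory is erased on one side.* Put $\tau=\delta^{1/4}$. Call a sequence of signals on $[0,T]$, with $T$ depending on $\Lambda$, *erasing* if the signals start at $h^0$, stay in the segment $[e_6,e_7]$, and have the following property. For any initial states in $\mathcal S_{h^0}$ such that $x(0)$ tends to an extreme point $\hat x$ of $X$,

$$x(T)\to\hat x,\qquad\tau w(T)\to0.\tag{3.11}$$

It suffices to show that $x\to\hat x$ at two times $t_1<T=O(\tau)$, at least $\tau$ apart, between which $h$ rests at $e_6$ or $e_7$. Indeed, then $\int_{t_1}^Tw\,dt\to0$. So $\tau w\to0$ at some intermediate time, and (3.6) carries this forward to $T$.

Consider the two signals that go at full speed from $h^0$ to $e_6$ (sign $+$) or to $e_7$ (sign $-$) and remain there. Since $F=-13I$ on this segment,

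$$x^\pm(t)=e^{-13t}\big[(I+b\ell^\pm(t))x(0)+c^\pm(t)w(0)b\big].$$

We claim that $c^+>0>c^-$ on $(0,3\tau]$ for large $\Lambda$.

On the invariant plane $y=0$, the transition matrix of $(x_3,w)$ has the form

$$e^{-13t}\begin{bmatrix}1+\ell^\pm b&c^\pm\\ *&d^\pm\end{bmatrix},\qquad\dot c^\pm=s\,d^\pm,\quad d^\pm(0)=1.$$

The signs are therefore correct for small $t>0$. At a first zero of $c^\pm$ we would have $d^\pm\le0$. The determinant is positive, so $1+\ell^\pm b<0$ there. But at that time $x^\pm$ does not depend on $w(0)$. Then (3.9) and Lemma 2.2(iii) give $\ell^\pm\to0$, a contradiction.

For each $t\in\{\tau,2\tau,3\tau\}$, choose $\theta\in(0,1)$ with $\theta c^++(1-\theta)c^-=0$. The point $\theta x^+(t)+(1-\theta)x^-(t)$ has the form $e^{-13t}(I+b\ell)x(0)$ and satisfies (3.9). By Lemma 2.2(iii), $\ell\to0$.

If $x(0)$ tends to an extreme point $\hat x$, this convex combination also tends to $\hat x$. All limit points of $x^\pm(t)$ lie in $X$, so a term with weight at least $\frac12$ tends to $\hat x$.

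One sign has weight at least $\frac12$ at two of the three times. The weights do not depend on the initial state. Along a subsequence we thus obtain an erasing sequence with $T\le3\tau$, ending at $e_6$ or at $e_7$.

*Step 4: the erasure can end at $e_6$.* If the signals end at $e_7$, continue them to $e_6$ at full speed and wait until $T+2\tau$. Let $t_0$ be the time at which $h^0$ is crossed. For the solutions in (3.11), estimate (3.7) gives $x(t_0)\to\hat x$.

Consider an arbitrary solution on $[T,T+2\tau]$ with $x(t_0)=0$. Since $|s|$ is nondecreasing away from $t_0$ in both directions,

$$|x(t)|\le C\tau|s(t)|\sup|w|.$$

Inserting this in (3.6) yields $\sup|w|\le2|w(T)|$ for large $\Lambda$. Hence $\sup|x|\le C\tau|w(T)|$.

In particular, the linear map from solutions to $(x(t_0),w(T))$ is injective, and so bijective. Split any solution into one with $w(T)=0$ and one with $x(t_0)=0$. This gives

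$$x(t)=e^{-13(t-t_0)}(I+b\ell(t))x(t_0)+O(\tau|w(T)|),$$

with $\ell(t)$ independent of the solution.

For the solutions in (3.11), the error term tends to zero. By (3.9) and Lemma 2.2(iii), $\ell(t)\to0$ at $t=T+\tau$ and $t=T+2\tau$. Thus $x\to\hat x$ at both times. In either case, we have an erasing sequence that ends at $e_6$ at a time $T\le5\tau$.

*Step 5: the state escapes.* Let $a=\max_Xx_1>0$. Since $v_4p_4X\subset X$, the face $\{x_1=a\}$ contains $av_4$, where $p_4F_5x=2a$. Hence $X$ has an extreme point $\hat x$ with

$$\hat x_1=a,\qquad p_4F_5\hat x\ge2a.$$

Start in $\mathcal S_{h^0}$ with $x(0)=\hat x+O(\delta)$ and apply the erasing sequence. Then

$$x_1(T)=e^{-13T}x_1(0)\ge a(1-65\tau)-o(\tau).$$

Move to $e_5$ at full speed, which takes time $o(\tau)$, and wait for $40\tau$. Here $s=1$, so (3.6) and (3.11) give $\tau w\to0$ uniformly. Hence $x\to\hat x$ uniformly as well. At $e_5$ we have $\dot x_1=p_4F_5x\ge2a-o(1)$, so at the end

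$$x_1\ge a(1+15\tau)-o(\tau).$$

But (3.9) gives $x_1\le a\|x\|\le a+O(\tau^2)$. This contradiction proves (b). ∎

**Remark 3.5.** By Theorem 3.1(a), for large $\Lambda$ and $\phi\ge\Lambda^2$, neither model admits a certificate $x'P(h)x$ as in that theorem, with any continuous law $U(h,\dot h)x$. The base LMIs of Mozelli and Campos are then infeasible, although their controller stabilizes. No choice of slack variables or of the dependence of $P$ on $h$ can change this.

**Remark 3.6.** Rescaling time transfers the examples to any prescribed $\phi>0$. Appending stable, decoupled, unactuated states transfers them to every higher dimension.

## 4. Conclusions and Future Works

For rate-bounded membership signals, there are models stabilized by the law (2.2) and by no static linear gain $K(h)$ exactly when $n\ge3$. With a constant input matrix, such models exist exactly when $n\ge4$. The three-state example also shows that the derivative term can raise the tolerable rate from a finite value to infinity. Design conditions that capture this advantage must go beyond certificates of the form $x'P(h)x$.

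The lower bounds use compactness and give no numerical threshold for $\Lambda$, and the numbers of rules are not claimed to be minimal. We leave open whether a separation exists with two rules, or with $(A(h),B(h))$ controllable for every $h\in\Delta$.

## References

Alves Lima, T., Della Rossa, M., Girard, A. (2026). Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709.

Bernal, M., Hušek, P., Kučera, V. (2006). Nonquadratic stabilization of continuous-time systems in the Takagi-Sugeno form. *Kybernetika* 42, 665–672.

Blanchini, F., Megretski, A. (1999). Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Automatic Control* 44, 802–807.

Blanchini, F., Miani, S., Savorgnan, C. (2007). Stability results for linear parameter varying and switching systems. *Automatica* 43, 1817–1823.

Kakutani, S. (1939). Some characterizations of Euclidean space. *Japanese J. Mathematics* 16, 93–97.

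Masubuchi, I., Kurata, I. (2009). On use of filtered parameters in gain-scheduled control. *Trans. Society of Instrument and Control Engineers* 45, 469–475.

Molchanov, A. P., Pyatnitskiy, Ye. S. (1989). Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems & Control Letters* 13, 59–64.

Mozelli, L. A., Campos, V. C. S. (2024). A new control law for TS fuzzy models: less conservative LMI conditions by using membership functions derivative. arXiv:2408.08467.

Takagi, T., Sugeno, M. (1985). Fuzzy identification of systems and its applications to modeling and control. *IEEE Trans. Systems, Man, and Cybernetics* 15, 116–132.

Tanaka, K., Hori, T., Wang, H. O. (2003). A multiple Lyapunov function approach to stabilization of fuzzy control systems. *IEEE Trans. Fuzzy Systems* 11, 582–589.

Wang, H. O., Tanaka, K., Griffin, M. F. (1996). An approach to fuzzy control of nonlinear systems: stability and design issues. *IEEE Trans. Fuzzy Systems* 4, 14–23.

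Wu, F., Yang, X. H., Packard, A., Becker, G. (1996). Induced $L_2$-norm control for LPV systems with bounded parameter variation rates. *Int. J. Robust and Nonlinear Control* 6, 983–998.

Zeng, X., Ozay, N., Sznaier, M. (2026). Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692.
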